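# How Simply Can One Prove That SGD Learns Recurrent Neural Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li proved that stochastic gradient descent (SGD) on a wide ReLU recurrent neural network (RNN) learns sums of smooth functions of earlier tokens. The cost is polynomial, or almost polynomial, in the input length. Their proof is long, and it builds on two other long papers.

We give a short, self-contained proof with the same network, algorithm, step size and confidence. A low-rank change of the recurrent matrix acts as a *linear readout* of the previous hidden state. An elementary kernel calculation shows that this state already contains the target function. One lemma about Gaussian matrices handles all the dependence caused by weight sharing.

## 1 Introduction

An RNN multiplies by the same matrix at each of its $L$ steps. At the usual initialization this matrix has norm larger than one, so direct estimates grow exponentially in $L$. Allen-Zhu and Li [1] nevertheless proved an efficient learning guarantee for SGD. A proof of their theorem has to answer two questions.

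1. (Representation). Why can one small change of the recurrent matrix produce a different target function at each position?
2. (Stability). Why is the network almost linear in that change, at a width only polynomial in $L$?

For Question 1, the proof in [1] constructs the change neuron by neuron. It uses an indicator-to-function lemma extending [2], a comparison with a null input, a backward correlation bound, and a re-randomization argument. For Question 2, it imports the perturbation theory of Allen-Zhu, Li and Song [3].

The closest later works we know extend the result in two directions.

- Wang, Shen, Hu and Cao [13] study classification with a margin. They compute the tangent kernel from forward and backward correlations and compare it with polynomial kernels. For stability they rely on [3].
- Panigrahi and Goyal [11] also train the input matrix, and learn functions of the whole sequence at the last position. They retain the indicator-to-function lemma, backward correlation and Rademacher complexity.

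In this paper we answer both questions from textbook facts. Our comparison matrix is simply a multiple of $B^\top V$, where $B$ is the output matrix. To first order, it adds $Vh_{j-1}$ to the output at position $j$, where $h_{j-1}$ is the previous hidden state. Question 1 then concerns only the *forward* pass of the *untrained* network. The near-isometry behind this identity also drives our answer to Question 2.

## 2 Notations

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(t)=\max\{t,0\}$. Scalar functions act entrywise. The entrywise product and power are $X\circ Y$ and $X^{\circ n}$. For a vector $g$, let $D(g)$ be the diagonal matrix with entries $\mathbb 1_{g_k\ge0}$. Constants in $O$, $\Omega$ and $\mathsf{poly}$ are absolute.

**Standard facts.** We use the following; see [12] for the last four.

- *Schur product theorem.* If $X\succeq X'\succeq0$ and $Y\succeq Y'\succeq0$, then $X\circ Y\succeq X'\circ Y'\succeq0$.
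- *Gaussian norms.* An $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+t$, except with probability $2e^{-\Omega(t^2)}$.
- *Nets.* For $\gamma\le1$, the unit sphere of $\mathbb R^n$ has a $\gamma$-net of size at most $(3/\gamma)^n$.
- *Bernstein's inequality.* An average of $m$ i.i.d. variables of sub-exponential norm $O(1)$ is within $\delta\le1$ of its mean, except with probability $2e^{-\Omega(\delta^2m)}$.
- *McDiarmid's inequality.* Suppose changing one of $N$ independent arguments changes a function by at most $c$. Then it exceeds its mean by $t$ with probability at most $e^{-2t^2/(Nc^2)}$.

**Function complexity.** For $\phi(t)=\sum_kc_kt^k$ and $C^*=10^4$, the complexity measure of [1, 2] is
$$\mathfrak C_\varepsilon(\phi,r)=\sum_{k\ge0}\Big((C^*r)^k+\big(\sqrt{\log(1/\varepsilon)/k}\;C^*r\big)^k\Big)|c_k| .$$
We need only that it is at least $\sum_k(12r)^k|c_k|$.

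## 3 Problem Formulation

The setting is that of [1]. An example $z=(x^\star,y^\star)\sim\mathcal D$ consists of unit vectors $x^\star_2,\dots,x^\star_{L-1}\in\mathbb R^{d_x}$ and labels $y^\star_3,\dots,y^\star_L$. The training set $\mathcal Z$ holds $N$ independent examples. The learner chooses a scale $\varepsilon_x$ and feeds the network
$$x_1=(0,1),\qquad x_\ell=(\varepsilon_xx_\ell^\star,0)\quad(2\le\ell<L),\qquad x_L=(0,\varepsilon_x).$$

### 3.1 The Learner Network

The matrices $W\in\mathbb R^{m\times m}$ and $A\in\mathbb R^{m\times(d_x+1)}$ have $\mathcal N(0,2/m)$ entries, and $B\in\mathbb R^{d\times m}$ has $\mathcal N(0,1/d)$ entries, all independent. The network computes
$$h_0=0,\qquad g_\ell=Wh_{\ell-1}+Ax_\ell,\qquad h_\ell=\sigma(g_\ell),\qquad F_\ell(x^\star;W)=Bh_\ell .$$
The loss $G(\cdot,y^\star)$ is convex and 1-Lipschitz, with $|G(0,y^\star)|\le1$. Only a shift $U$ of the recurrent matrix is trained, using
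$$\mathsf{Obj}(z;U)=\sum_{j=3}^LG\big(\lambda F_j(x^\star;W+U),y_j^\star\big).$$
SGD starts at $W_0=0$ and sets $W_{t+1}=W_t-\eta\nabla\mathsf{Obj}(z_t;W_t)$, with $z_t$ drawn uniformly from $\mathcal Z$. Derivatives are computed by the chain rule, with $\sigma'(t)=\mathbb 1_{t\ge0}$ and a subgradient of $G$.

### 3.2 Concept Class

A target is specified by unit vectors $w^*_{i\to j,r,s}$ and power series $\Phi_{i\to j,r,s}$:
$$F^*_{j,s}(x^\star)=\sum_{i=2}^{j-1}\sum_{r=1}^p\Phi_{i\to j,r,s}\big(\langle w^*_{i\to j,r,s},x_i^\star\rangle\big),\qquad 3\le j\le L,\ s\in[d].\tag{3.1}$$
Let $\mathfrak C_\varepsilon(\Phi,\cdot)$ be the largest complexity among these series. Put $\mathsf{Obj}^*(z)=\sum_jG(F_j^*(x^\star),y_j^\star)$, and suppose $\mathbb E_{\mathcal D}\,\mathsf{Obj}^*(z)\le\mathsf{OPT}$.

## 4 Our Result: A Short Proof That RNNs Learn the Concept Class

**Theorem 1** (Allen-Zhu and Li). *Let $\varepsilon\in(0,1)$, $C=\mathfrak C_\varepsilon(\Phi,\sqrt L)$ and $\rho=100Ld\log m$. Take*
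$$\varepsilon_x=\frac1{2L^2},\qquad\lambda=\frac{\varepsilon}{10L\rho},\qquad\eta=\frac1{\varepsilon\rho^2m},\qquad T=\Theta\Big(\frac{p^2C^2\,\mathsf{poly}(\rho)}{\varepsilon^2}\Big),$$
*with $T$ specified in (4.1). Suppose $m\ge\mathsf{poly}(C,p,L,d,\varepsilon^{-1})$ and $\mathsf{poly}(C,p,L,d,\varepsilon^{-1},\log m)\le N\le e^{m^{0.05}}$. Then, with probability $1-e^{-\Omega(\rho^2)}$ over the initialization and $\mathcal Z$,*
$$\mathbb E_{sgd}\Big[\frac1T\sum_{t=0}^{T-1}\mathbb E_{z\sim\mathcal D}\,\mathsf{Obj}(z;W_t)\Big]\le\mathsf{OPT}+\varepsilon .$$
*The same holds for every smaller $\varepsilon_x>0$, with $1/\varepsilon_x$ as a further argument of the polynomials.*

### 4.1 Our Contribution and Discussion

**Strength of the statement.** The parameters $\lambda,\eta,T$ and the confidence are as stated in [1], and the required sample size is polylogarithmic in $m$. We do not need $\Phi(0)=0$, a constant input coordinate, or a smallness condition on $\varepsilon$. In [1] the scale $\varepsilon_x$ shrinks with $\varepsilon$ and $1/C$, and the last sentence of the theorem covers that choice.

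An upper limit on $N$ is tacit in [1], whose Lemma 7.1 takes a union bound over $\mathcal Z$ and so needs $N\le e^{O(\rho^2)}$. Our limit is larger; see also Remark 8.1.

**What is new.** Two observations shorten the proof.

- We treat $W$, $A$ and $B^\top$ as *one* Gaussian matrix. Followed by the ReLU gates, it is nearly an isometry on every small, adaptively chosen subspace. This gives both stability and the readout identity.
- A *single entrywise power* of the forward correlation matrix both separates the positions and retains all earlier tokens.

As a result, we need no tangent kernel, indicator-to-function lemma, re-randomization or Rademacher complexity.

**What is borrowed.** Comparing SGD with a readout of random hidden states goes back to Daniely [8]. Panigrahi and Goyal [11] align a change of $A$ with $B^\top$ so that only the last step contributes. The forward kernel is standard [7, 9, 14]. Comparison with polynomial kernels appears in [4], and for RNNs in [13], where the input scale already depends only on $L$.

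Exposing a reused Gaussian matrix one direction at a time is done in [3, 5, 14]. Parts (a) and (b) of Lemma A.1 are forms of the weight distribution condition of Hand and Voroninski [10]. Cutting coordinates into blocks and treating gate changes as sparse perturbations follow [3]; see also [16]. The regret calculation is Zinkevich's [15], used for deep networks by Cao and Gu [6]. We prove the versions we need.

### 4.2 Conclusion

The theorem holds because a random RNN already records the position and the earlier tokens in its hidden state, and SGD on the recurrent matrix competes with linear readouts of that state.

# Proof

The proof has four steps.

1. We find a matrix $V$ of bounded norm with $Vh_{j-1}\approx F_j^*$ for all $j$ (Section 5).

   *(This is where the form of the concept class enters.)*

2. We show that a shift proportional to $B^\top V$ implements this readout to first order (Section 6).

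   *(This step is deterministic, given Lemma 4.3 below.)*

3. We bound the regret of SGD against that shift (Section 7).

   *(The bound holds for each fixed sequence of examples, so $V$ may depend on the sequence.)*

4. We convert regret into population risk (Section 8).

Fix $\varepsilon_x\le1/(2L^2)$ and define
$$\nu=2\Big\lfloor\frac1{4L\varepsilon_x^2}\Big\rfloor,\qquad R=4\sqrt d\,\nu^{3/2}L^2pC,\qquad T=\Big\lceil\Big(\frac{8\rho dR}\lambda\Big)^2\Big\rceil,\qquad\tau=\frac T{\sqrt m}.\tag{4.1}$$
Thus $\nu$ is even, $\frac14\le\nu L\varepsilon_x^2\le\frac12$, and $\nu\ge2L^3$, with $\nu=2L^3$ when $\varepsilon_x=1/(2L^2)$. Throughout, $m$ exceeds a sufficiently large constant power of $T\rho/\varepsilon$. The width hypothesis ensures this, because $T$ and $\rho$ are polylogarithmic in $m$.

**Definition 4.1.** *Let $D_\ell=D(g_\ell)$ and $\mathsf{Back}_{i\to j}=BD_jW\cdots D_{i+1}W$, with $\mathsf{Back}_{j\to j}=B$. A diagonal matrix $D'_\ell$ is* admissible *if its entries lie in $[0,1]$ and at most $m^{0.8}$ of them differ from those of $D_\ell$.*

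For standard Gaussians $X,Y$ with correlation $t$, the arc-cosine formula [7] reads
$$\kappa(t):=2\,\mathbb E[\sigma(X)\sigma(Y)]=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}\pi .$$
Here $\kappa(1)=1$ and $\kappa'(t)=1-\frac1\pi\arccos t$. So $\kappa$ is increasing, convex and 1-Lipschitz, and $\kappa(t)\ge t$. We also have $\kappa''(t)=\frac1\pi\sum_n\binom{2n}n4^{-n}t^{2n}$ and $\binom{2n}n4^{-n}\ge\frac1{2n+1}$. Hence, on $[-1,1]$,
$$\kappa(t)=\sum_{n\ge0}a_nt^n,\qquad a_n\ge0,\qquad a_n\ge\frac1{4n^3}\ \text{ for even }n\ge2.\tag{4.2}$$
By the Schur product theorem, $\kappa$ preserves the order $\succeq$ among positive semidefinite matrices with diagonal at most 1. Finally, $\arccos(1-u)\le\frac\pi2\sqrt u$ for $u\in[0,1]$. With convexity, this gives
$$\kappa'(1-u)\ge1-\tfrac12\sqrt u,\qquad\kappa(1-u)\le1-u\big(1-\tfrac12\sqrt u\big).\tag{4.3}$$

**Definition 4.2** (forward kernel). *Fix a list of at most $T$ inputs, and let $\zeta_\ell^2=1+(\ell-1)\varepsilon_x^2$. Define matrices indexed by pairs $(x,\ell)$, with $x$ in the list and $1\le\ell<L$, by*
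$$\Sigma_{(x,\ell),(x',\ell')}=\frac{K_{(x,\ell-1),(x',\ell'-1)}+\langle x_\ell,x'_{\ell'}\rangle}{\zeta_\ell\zeta_{\ell'}},\qquad K_{(x,\ell),(x',\ell')}=\zeta_\ell\zeta_{\ell'}\,\kappa\big(\Sigma_{(x,\ell),(x',\ell')}\big),$$
*where an entry of $K$ is zero if either position is 0.*

By induction on the largest position, both matrices are positive semidefinite and $\Sigma$ has unit diagonal. Note also that $\zeta_\ell^{-2\nu}\ge e^{-\nu L\varepsilon_x^2}\ge\frac12$.

The next lemma is proved in Appendix A.

**Lemma 4.3** (random initialization). *Fix at most $T$ inputs. With probability $1-e^{-\Omega(m^{0.1})}$, we have $\|W\|\le4$, $\|B\|\le2\sqrt m$, and the following for all these inputs and all $1\le i\le j\le L$.*

*(a) $\|h_j\|\le2$, and the Gram matrix of the states $h_\ell(x)$, $1\le\ell<L$, is entrywise within $O(L^2m^{-1/4})$ of $K$.*

*(b) Only $O(m^{3/4})$ coordinates of $g_j$ have absolute value at most $\frac12m^{-3/4}$.*

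*(c) $\|D'_jW\cdots D'_{i+1}W\|\le O(L)$ for all admissible $D'_{i+1},\dots,D'_j$.*

*(d) Every column of $\mathsf{Back}_{i\to j}$ has norm $O(Lm^{0.05})$.*

*(e) $\big\|\frac{2d}m\mathsf{Back}_{i\to j}D_iB^\top-\mathbb 1_{i=j}I\big\|\le O(dm^{-1/4})$.*

## 5 Existence of a Good Readout

Let $\mathbf 1_\ell$ be the indicator vector of the pairs at position $\ell$. Let $\Sigma_\ell$ and $K_\ell$ be the corresponding diagonal blocks. Let $\Gamma_\ell$ be the Gram matrix of the prefixes $(x_2^\star,\dots,x_\ell^\star)$, with $\Gamma_1=0$.

### 5.1 Reading the Position

**Lemma 5.1.** $\Sigma^{\circ\nu}\succeq\frac14\mathbf 1_\ell\mathbf 1_\ell^\top$ *for every $1\le\ell<L$.*

*Proof.* The Gram matrix of the tokens dominates that of their last coordinates, which has entries $\mathbb 1_{\ell=\ell'=1}$. Run the recursion of Definition 4.2 with this smaller matrix and the same $\zeta_\ell$, and call the result $\Sigma^0$. Since $\kappa$ preserves order, induction gives $\Sigma\succeq\Sigma^0\succeq0$.

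The entries of $\Sigma^0$ depend only on the positions. They form a symmetric matrix $S$ with
$$S_{1,\ell'}=\mathbb 1_{\ell'=1},\qquad S_{\ell,\ell'}=\frac{\zeta_{\ell-1}\zeta_{\ell'-1}}{\zeta_\ell\zeta_{\ell'}}\,\kappa(S_{\ell-1,\ell'-1})\quad(\ell,\ell'\ge2).$$
On the diagonal, $\kappa(t)\ge t$ gives $S_{\ell,\ell}\ge\zeta_\ell^{-2}$. For $\ell<\ell'$ we have $0\le S_{\ell,\ell'}\le1-\ell^{-2}$. This follows by induction from (4.3), because $\ell^{-2}(1-\frac1{2\ell})\ge(\ell+1)^{-2}$.

So $S^{\circ\nu}$ has diagonal entries at least $\frac12$, while its off-diagonal row sums are at most $Le^{-\nu/L^2}\le\frac14$. Therefore $S^{\circ\nu}\succeq\frac14I$, and $\Sigma^{\circ\nu}\succeq(\Sigma^0)^{\circ\nu}\succeq\frac14\mathbf 1_\ell\mathbf 1_\ell^\top$. ∎

### 5.2 Reading Earlier Tokens

**Lemma 5.2.** $\Sigma_\ell^{\circ\nu}\succeq\frac1{16L}\Gamma_\ell$ *for every $1\le\ell<L$.*

*Proof.* Let $J$ be the all-ones matrix and $\beta=1-\frac1{2L}$. We show by induction that
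$$\zeta_\ell^2\Sigma_\ell\succeq J+\beta^\ell\varepsilon_x^2\Gamma_\ell.\tag{5.1}$$
For $\ell=1$ both sides equal $J$. Assume (5.1) and put $\alpha=\zeta_\ell^{-2}$. Take the $n$-th entrywise power and keep the first two terms of the binomial expansion. All its terms are positive semidefinite, so
$$\Sigma_\ell^{\circ n}\succeq\alpha^nJ+n\alpha^n\beta^\ell\varepsilon_x^2\Gamma_\ell.\tag{5.2}$$
Summing with weights $a_n$ gives $\kappa(\Sigma_\ell)\succeq\kappa(\alpha)J+\alpha\kappa'(\alpha)\beta^\ell\varepsilon_x^2\Gamma_\ell$. We have $\kappa(\alpha)\ge\alpha$, and $\kappa'(\alpha)\ge1-\frac12\sqrt L\,\varepsilon_x\ge\beta$ by (4.3). Thus $K_\ell\succeq J+\beta^{\ell+1}\varepsilon_x^2\Gamma_\ell$. Since $\zeta_{\ell+1}^2\Sigma_{\ell+1}=K_\ell+\varepsilon_x^2(\Gamma_{\ell+1}-\Gamma_\ell)$ and $\Gamma_{\ell+1}\succeq\Gamma_\ell$, the induction is complete.

Now take $n=\nu$ in (5.2), and use $\alpha^\nu\ge\frac12$, $\beta^\ell\ge\frac12$ and $\nu\varepsilon_x^2\ge\frac1{4L}$. ∎

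### 5.3 Reading the Target Function

**Lemma 5.3** (existence of a readout). *On the event of Lemma 4.3, there is $V\in\mathbb R^{d\times m}$ with $\|V\|_F\le R$ such that $\|Vh_{j-1}(x)-F_j^*(x^\star)\|\le\lambda$ for all listed inputs and all $3\le j\le L$.*

*Proof.* For a vector $f$ indexed by the pairs, let $\|f\|_K$ be the least $c$ with $ff^\top\preceq c^2K$. Equivalently, $|\langle f,u\rangle|\le c\sqrt{u^\top Ku}$ for all $u$. In particular, the triangle inequality holds.

Consider first a monomial at one position,
$$f(x,\ell')=\mathbb 1_{\ell'=\ell}\,\phi(x)^k,\qquad\phi(x)=\langle w,x_i^\star\rangle,\qquad\|w\|=1,\quad2\le i\le\ell.$$
Since $\Gamma_\ell\succeq\phi\phi^\top$, Lemmas 5.1 and 5.2 give
$$\Sigma^{\circ\nu(k+1)}\succeq\tfrac14(\mathbf 1_\ell\mathbf 1_\ell^\top)\circ(\Sigma^{\circ\nu})^{\circ k}\succeq\tfrac14(16L)^{-k}ff^\top.$$
By (4.2), $\kappa(\Sigma)$ dominates the left side divided by $4\nu^3(k+1)^3$. Passing from $\kappa(\Sigma)$ to $K$ multiplies $f$ by $\zeta_\ell\ge1$. Hence
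$$\|f\|_K\le4\nu^{3/2}(k+1)^{3/2}(4\sqrt L)^k\le4\nu^{3/2}(12\sqrt L)^k.$$
Let $f_s(x,\ell)=F^*_{\ell+1,s}(x^\star)$, taken to be zero for $\ell=1$. By (3.1), it is a sum of at most $L^2p$ power series in such monomials. So $\|f_s\|_K\le4\nu^{3/2}L^2pC=R/\sqrt d$.

Let $H$ have rows $h_\ell(x)^\top$. It has at most $TL$ rows, so Lemma 4.3a gives $K\preceq HH^\top+\mu^2I$ with $\mu^2=O(TL^3m^{-1/4})$. The linear functional $(H^\top u,\mu u)\mapsto\langle f_s,u\rangle$ therefore has norm at most $R/\sqrt d$. Represent it by a vector $(v_s,v'_s)$ of at most that norm. Then $f_s=Hv_s+\mu v_s'$. The matrix $V$ with rows $v_s^\top$ has $\|V\|_F\le R$, and its error is at most $\mu R\le\lambda$. ∎

## 6 Coupling with the Readout

Fix one of the listed inputs. Write $\partial F_j(W+U)[Z]$ for the chain-rule derivative at $W+U$ in direction $Z$.

**Lemma 6.1** (coupling). *On the event of Lemma 4.3, the following hold for all $j\in[L]$ and all $U$ with $\|U\|\le\tau$.*

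*(a) $\|F_j(W+U)-F_j(W)\|\le O(L^2T)$, and $\|\partial F_j(W+U)[Z]\|\le O(L^2\sqrt m)\|Z\|$ for every $Z$.*

*(b) If $U^*=\frac{2d}mB^\top V'$ with $\|V'\|\le\frac T{4d}$, then*
$$\big\|F_j(W+U)+\partial F_j(W+U)[U^*-U]-F_j(W)-V'h_{j-1}\big\|\le1.$$

*Proof.* Suppose that $q_0=0$ and $q_\ell=D'_\ell\big((W+U)q_{\ell-1}+f_\ell\big)$ for $\ell\le n$, where $n\le L$ and each $D'_\ell$ is admissible. Unroll the recursion, treating $f_\ell+Uq_{\ell-1}$ as the forcing term. Lemma 4.3c gives $\max\|q_\ell\|\le O(L^2)(\max\|f_\ell\|+\tau\max\|q_\ell\|)$. Since $L^2\tau$ is small,
$$\max_{\ell\le n}\|q_\ell\|\le O(L^2)\max_{\ell\le n}\|f_\ell\|.\tag{6.1}$$

**Forward pass.** Mark quantities at $W+U$ with a tilde. Then
$$\tilde g_\ell-g_\ell=(W+U)(\tilde h_{\ell-1}-h_{\ell-1})+Uh_{\ell-1},\qquad\tilde h_\ell-h_\ell=D'_\ell(\tilde g_\ell-g_\ell).$$
Here $D'_\ell$ holds chord slopes of $\sigma$. Its entries lie in $[0,1]$, and it agrees with $D_\ell$ wherever $\tilde D_\ell$ does.

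Suppose $\tilde D_1,\dots,\tilde D_{\ell-1}$ are admissible. Then so are $D'_1,\dots,D'_{\ell-1}$. Applying (6.1) up to position $\ell-1$ and using $\|W\|\le4$, we get
$$\|\tilde h_\ell-h_\ell\|\le\|\tilde g_\ell-g_\ell\|\le O(L^2\tau).\tag{6.2}$$
A coordinate whose gate changes is either counted in Lemma 4.3b or moves by more than $\frac12m^{-3/4}$. There are at most $O(m^{3/4})+O(L^4\tau^2m^{3/2})\le m^{0.8}$ such coordinates. So $\tilde D_\ell$ is admissible. By induction, this and (6.2) hold for every $\ell$.

**Derivative.** We have $\partial F_j(W+U)[Z]=B\dot h_j$, where $\dot h_0=0$ and
$$\dot g_\ell=(W+U)\dot h_{\ell-1}+Z\tilde h_{\ell-1},\qquad\dot h_\ell=\tilde D_\ell\dot g_\ell.$$
By (6.1), both $\dot h_\ell$ and $\dot g_\ell$ have norm $O(L^2)\|Z\|$. Together with (6.2) and $\|B\|\le2\sqrt m$, this proves (a).

**Readout.** Take $Z=U^*-U$, and note that $\|U^*\|\le\tau$. Put $\Delta_\ell=\tilde h_\ell+\dot h_\ell-h_\ell$. Adding the two recursions above gives
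$$\Delta_\ell=D_\ell(W\Delta_{\ell-1}+U^*h_{\ell-1})+\xi_\ell,$$
$$\xi_\ell=(\tilde D_\ell-D_\ell)(\tilde g_\ell+\dot g_\ell)+D_\ell\big(U\dot h_{\ell-1}+U^*(\tilde h_{\ell-1}-h_{\ell-1})\big).$$
Where a gate changes, $|\tilde g_{\ell,k}|\le|\tilde g_{\ell,k}-g_{\ell,k}|$. So the first term of $\xi_\ell$ has norm $O(L^2\tau)$, and it has at most $m^{0.8}$ nonzero entries. The second term has norm $O(L^2\tau^2)$. Hence $\|\xi_\ell\|_1\le O(L^2Tm^{-0.1})$. Unrolling,
$$B\Delta_j=\sum_{i\le j}\Big(\frac{2d}m\mathsf{Back}_{i\to j}D_iB^\top\Big)V'h_{i-1}+\sum_{i\le j}\mathsf{Back}_{i\to j}\,\xi_i.$$
By Lemma 4.3e, the first sum is within $O(LTm^{-1/4})$ of $V'h_{j-1}$. By Lemma 4.3d, the second has norm $O(L^4Tm^{-0.05})$. This proves (b). ∎

## 7 Optimization and Regret

Let $\mathcal B=\{U:\|U\|_F\le\tau\}$.

**Lemma 7.1.** *Run the SGD updates on any fixed examples $z_0,\dots,z_{T-1}$. With probability $1-e^{-\Omega(\rho^2)}$ over the initialization, every $W_t$ lies in $\mathcal B$, we have $|\mathsf{Obj}(z_t;U)|\le O(L^3T)$ for all $t$ and all $U\in\mathcal B$, and*
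$$\frac1T\sum_{t<T}\big(\mathsf{Obj}(z_t;W_t)-\mathsf{Obj}^*(z_t)\big)\le\frac\varepsilon2.$$

*Proof.* Apply Lemma 4.3 to these inputs. Since $B$ is independent of the hidden states, with probability $1-e^{-\Omega(\rho^2)}$ we also have $\|F_j(W)\|\le\rho$ for all of them and all $j$. The bound on $|\mathsf{Obj}|$ now follows from Lemma 6.1a. The same lemma gives
$$\|\nabla\mathsf{Obj}(z_t;U)\|_F\le O(\lambda L^3\sqrt m)\le\tfrac12\varepsilon\rho\sqrt m\qquad(U\in\mathcal B).\tag{7.1}$$
A step taken from $\mathcal B$ thus has length at most $1/\sqrt m$. By induction, $W_0,\dots,W_T\in\mathcal B$.

Take $V$ from Lemma 5.3 and set $U^*=\frac{2d}{\lambda m}B^\top V$, so that $\|U^*\|_F\le\frac{4dR}{\lambda\sqrt m}$. Lemma 6.1b applies with $V'=V/\lambda$. On example $z_t$ it gives
$$\big\|\lambda F_j(W+W_t)+\lambda\,\partial F_j(W+W_t)[U^*-W_t]-F_j^*\big\|\le\lambda(\rho+2)\le\frac\varepsilon{4L}.$$
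Write $\nabla_t=\nabla\mathsf{Obj}(z_t;W_t)$. Since $G$ is convex and 1-Lipschitz,
$$\mathsf{Obj}(z_t;W_t)+\langle\nabla_t,U^*-W_t\rangle\le\mathsf{Obj}^*(z_t)+\varepsilon/4.$$
Finally, expand $\|W_{t+1}-U^*\|_F^2$ and telescope. By (4.1) and (7.1),
$$\frac1T\sum_{t<T}\langle\nabla_t,W_t-U^*\rangle\le\frac{\|U^*\|_F^2}{2\eta T}+\frac\eta2\max_t\|\nabla_t\|_F^2\le\frac\varepsilon8+\frac\varepsilon8.$$
The last two displays give the claim. ∎

## 8 Proof of Theorem 1

Let $\mathcal R(U)=\mathbb E_{z\sim\mathcal D}\,\mathsf{Obj}(z;U)$. For a sequence $\mathbf z=(z_0,\dots,z_{T-1})$, put $\bar W_t=W_t$ if $W_t\in\mathcal B$, and $\bar W_t=0$ otherwise. Define $\Psi(\mathbf z)=\frac1T\sum_{t<T}\mathcal R(\bar W_t)$.

**Fresh examples.** Draw $\mathbf z\sim\mathcal D^T$. Let $\mathcal E$ be the event that the conclusion of Lemma 7.1 fails, and let
$$\Lambda=\max_t\Big(\sup_{U\in\mathcal B}|\mathsf{Obj}(z_t;U)|+|\mathsf{Obj}^*(z_t)|\Big).$$
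For $U\in\mathcal B$ we always have $\|F_j(W+U)\|\le\|B\|(1+\|W\|)^L\sum_\ell\|Ax_\ell\|$, and $\|F_j^*\|\le\sqrt d\,LpC$. Thus $\mathbb E\Lambda^2\le m^{O(L)}=e^{O(\rho)}$. By Cauchy–Schwarz, $\mathbb E[\Lambda\mathbb 1_{\mathcal E}]\le e^{-\Omega(\rho^2)}$. By Markov's inequality, with probability $1-e^{-\Omega(\rho^2)}$ the initialization satisfies $\mathbb E_{\mathbf z}[\Lambda\mathbb 1_{\mathcal E}]\le\varepsilon/8$.

Fix such an initialization. Splitting the expectation according to $\mathcal E$ shows that $|\mathcal R|\le b$ on $\mathcal B$, where $1\le b=O(L^3T)$. Moreover, $z_t$ is independent of $\bar W_t$, so
$$\mathbb E_{\mathbf z}\Psi=\mathbb E_{\mathbf z}\,\frac1T\sum_{t<T}\mathsf{Obj}(z_t;\bar W_t)\le\mathsf{OPT}+\frac\varepsilon2+\frac\varepsilon8.$$

**Examples from the training set.** Let $N\ge(bT\rho/\varepsilon)^2$, and put $Q(\mathcal Z)=\mathbb E_{sgd}\Psi$. The $T$ sampled indices are distinct except with probability $T^2/(2N)$. Given distinct indices, the examples have law $\mathcal D^T$. Hence
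$$\mathbb E_{\mathcal Z}Q\le\mathbb E_{\mathbf z}\Psi+bT^2/N\le\mathsf{OPT}+3\varepsilon/4.$$
A given index is sampled with probability at most $T/N$, so replacing one training example changes $Q$ by at most $2bT/N$. By McDiarmid's inequality, $Q\le\mathsf{OPT}+\varepsilon$ except with probability $e^{-\rho^2/32}$.

**Removing the truncation.** Apply Lemma 4.3 to each training input separately. Except with probability $Ne^{-\Omega(m^{0.1})}\le e^{-\Omega(\rho^2)}$ over the initialization and $\mathcal Z$, the bound (7.1) holds for every training example. Then $\bar W_t=W_t$ on every run of SGD, and $Q$ is the quantity in the theorem. ∎

*Remark* 8.1. Only the last paragraph uses the upper limit on $N$. The limit can be dropped if also $m\ge\mathsf{poly}(d_x)$. In that case, take the union bound over a $(1/m)$-net of all inputs, which has size at most $(3m)^{Ld_x}$. Moving each token by $1/m$ adds a term of norm at most $\|A\|/m\le\tau$ to the forward recursion in Lemma 6.1. The proof of part (a) is unchanged, so (7.1) holds for all inputs at once.

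# Appendix

## A Random Initialization

Join the three random matrices into
$$M=\big[\,W,\ A,\ \sqrt{2d/m}\;B^\top\big],$$
which has i.i.d. $\mathcal N(0,2/m)$ entries. Call a list $v_1,\dots,v_n$ *adaptive* if each $v_k$ is a measurable function of $Mv_1,\dots,Mv_{k-1}$.

### A.1 Adaptive Subspaces

**Lemma A.1.** *Let $v_1,\dots,v_n$ be adaptive with $n\le m^{1/4}$, and let $m^{-1/4}\le\delta\le1$. With probability $1-e^{-\Omega(\delta^2m)}$, all unit vectors $u,v$ in their span satisfy:*

*(a) $\langle\sigma(Mu),\sigma(Mv)\rangle=\kappa(\langle u,v\rangle)\pm O(\delta)$.*

*(b) $\|D(Mu)Mv\|^2=1\pm O(\delta)$.*

*(c) Only $O(\delta m)$ coordinates of $Mu$ have absolute value at most $\delta/\sqrt m$.*

*(d) $\sum_{k\in S}(Mv)_k^2\le O(\delta)$ for every set $S$ of at most $\delta^2m$ coordinates.*

*Proof.* Orthonormalize the list in order, obtaining $\hat v_1,\dots,\hat v_n$. When $v_k$ adds no new direction, choose one by a fixed rule. Each $\hat v_k$ is determined by $M\hat v_1,\dots,M\hat v_{k-1}$. By induction and rotation invariance, conditioning on these images leaves $M$ i.i.d. Gaussian on the orthogonal complement of $\hat v_1,\dots,\hat v_{k-1}$. So $\Xi=[M\hat v_1,\dots,M\hat v_n]$ has i.i.d. $\mathcal N(0,2/m)$ entries. It suffices to prove the claims for $\Xi$ and *all* unit $u,v\in\mathbb R^n$. We may assume $\|\Xi\|\le4$.

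For fixed unit $u_0,v_0$, the pairs $(X_k,Y_k)=\sqrt{m/2}\,\big((\Xi u_0)_k,(\Xi v_0)_k\big)$ are i.i.d. pairs of standard Gaussians with correlation $\langle u_0,v_0\rangle$. Consider these test functions.

| Claim | Test function | Mean |
|---|---|---|
| (a) | $2\sigma(X)\sigma(Y)$ | $\kappa(\langle u_0,v_0\rangle)$ |
| (b) | $2Y^2\mathbb 1_{X\ge\delta^2}$ and $2Y^2\mathbb 1_{X\ge-\delta^2}$ | $1\pm O(\delta)$ |
| (c) | $\mathbb 1_{-\delta\le X\le\delta}$ | at most $\delta$ |
| (d) | $Y^2\mathbb 1_{Y^2>1/\delta}$ | at most $3\delta$ |

For the second row, the symmetry $(X,Y)\mapsto(-X,-Y)$ gives $\mathbb E[2Y^2\mathbb 1_{X\ge0}]=1$, and Cauchy–Schwarz gives $\mathbb E[Y^2\mathbb 1_{|X|\le\delta^2}]\le\sqrt3\,\delta$.

Each test function is at most $2(1+X^2+Y^2)$, so Bernstein's inequality applies. Take a union bound over $u_0,v_0$ in an $m^{-2}$-net. There are at most $(3m^2)^{2n}=e^{o(\delta^2m)}$ pairs. So with the stated probability, all the empirical means are within $\delta$ of the true means.

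Given $u,v$, choose the nearest net points $u_0,v_0$. The images under $\Xi$ move by at most $4m^{-2}$, which proves (a). Each coordinate of $\sqrt{m/2}\,\Xi u$ is within $\delta^2/4$ of $X_k$, which proves (c). It also shows that $\mathbb 1_{X_k\ge\delta^2}\le D(\Xi u)_{kk}\le\mathbb 1_{X_k\ge-\delta^2}$, which proves (b). For (d), sum $Y_k^2\le1/\delta+Y_k^2\mathbb 1_{Y_k^2>1/\delta}$ over $k\in S$. ∎

### A.2 Proof of Lemma 4.3

The bounds on $\|W\|$ and $\|B\|$ are the standard Gaussian norm bounds. For each input put $v_\ell=(h_{\ell-1},x_\ell,0)$. Then $v_\ell\ne0$ and $g_\ell=Mv_\ell$, so these vectors form an adaptive list.

**Parts (a) and (b).** Apply Lemma A.1 with $\delta=m^{-1/4}$ to the vectors $v_\ell$ of all the inputs. It gives $\|h_\ell\|^2=(1\pm O(\delta))\|v_\ell\|^2$, while $\|v_\ell\|^2=\|h_{\ell-1}\|^2+\|x_\ell\|^2$. By induction, $\|h_\ell\|$ and $\|v_\ell\|$ both equal $\zeta_\ell\pm O(L\delta)$, and so lie in $[\frac12,2]$. Lemma A.1c now gives (b).

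For two inputs, let $t$ be the cosine of the angle between $v_\ell(x)$ and $v_{\ell'}(x')$. Then
$$\langle h_\ell(x),h_{\ell'}(x')\rangle=\zeta_\ell\zeta_{\ell'}\kappa(t)\pm O(L\delta),$$
$$\zeta_\ell\zeta_{\ell'}\,t=\langle h_{\ell-1}(x),h_{\ell'-1}(x')\rangle+\langle x_\ell,x'_{\ell'}\rangle\pm O(L\delta).$$
Compare this with Definition 4.2. Since $\kappa$ is 1-Lipschitz, each step adds only $O(L\delta)$ to the error. This proves (a).

**Part (c).** The norm is convex in each diagonal entry separately, so it suffices to treat entries in $\{0,1\}$. Then $D'_\ell$ is obtained from $D_\ell$ by flipping a set $S_\ell$ of at most $m^{0.8}$ entries. There are at most $(m+1)^{Lm^{0.8}}=e^{o(m/L^2)}$ choices of these sets.

Fix the sets and a unit vector $q_i$, and put $q_\ell=D'_\ell Wq_{\ell-1}$ for $\ell>i$. The list $v_1,\dots,v_L,(q_i,0,0),\dots,(q_{L-1},0,0)$ is adaptive. Apply Lemmas A.1b and A.1d with $\delta=1/L$. With probability $1-e^{-\Omega(m/L^2)}$, for every $\ell>i$,
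$$\|q_\ell\|^2\le\|D_\ell Wq_{\ell-1}\|^2+\sum_{k\in S_\ell}(Wq_{\ell-1})_k^2\le\big(1+O(1/L)\big)\|q_{\ell-1}\|^2.$$
Hence $\|q_j\|=O(1)$.

Split the coordinates into $O(L^2)$ blocks of size at most $cm/L^2$, where $c$ is a small constant. Take a $\frac12$-net of the unit sphere of each block. The failure probability allows a union bound over the net points $q_i$, the sets $S_\ell$, the index $i$ and the inputs. So each product has norm $O(1)$ on every block. By Cauchy–Schwarz over the blocks, its norm is $O(L)$.

**Part (d).** Given $W$ and $A$, a column of $\mathsf{Back}_{i\to j}$ is $B$ times a fixed vector. By (c), that vector has norm $O(L)$. The matrix $B$ stretches a fixed vector by more than $m^{0.05}$ with probability $e^{-\Omega(m^{0.1})}$. A union bound gives (d).

**Part (e).** Fix $r,s\in[d]$, and write $\bar{\mathbf e}_s=(0,0,\mathbf e_s)$, where $\mathbf e_s$ is a standard basis vector of $\mathbb R^d$. Put
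$$u_i=\bar{\mathbf e}_s,\qquad u_{\ell+1}=(D_\ell Mu_\ell,0,0)\quad(\ell\ge i).$$
The list $v_1,\dots,v_L,\bar{\mathbf e}_r,u_i,\dots,u_j$ is adaptive. Apply Lemma A.1b with $\delta=m^{-1/4}$. On the span of the list, each $D_\ell M$ preserves squared norms up to a factor $1\pm O(\delta)$. In particular, $\|u_j\|=O(1)$. By polarization, $D_jM$ also preserves inner products of unit vectors up to $O(\delta)$.

The $(r,s)$ entry of $\frac{2d}m\mathsf{Back}_{i\to j}D_iB^\top$ is therefore
$$\langle M\bar{\mathbf e}_r,D_jMu_j\rangle=\langle D_jM\bar{\mathbf e}_r,D_jMu_j\rangle=\langle\bar{\mathbf e}_r,u_j\rangle\pm O(\delta).$$
If $j=i$, the last inner product is $\mathbb 1_{r=s}$. If $j>i$, it is zero, because $u_j$ is supported on the first $m$ coordinates. A union bound over $r,s,i,j$ and the inputs proves (e). ∎
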